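# Wireless Network Thermodynamics: A Hydrodynamic Limit and a Thomson Principle for Uniclass Diffusive Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat-Diffusion (HD) routing was proposed together with the thesis that a wireless network can be studied as a heat conductor. We prove two forms of this thesis for uniclass networks whose channel states and arrivals are i.i.d. over slots.

First, on a lattice of diameter of order $N$ with gateways on its boundary, the scaled queue profile converges to the unique energy solution of a nonlinear heat equation whose flux saturates at capacity. This holds in every dimension and at every load. It covers unit-capacity Back-Pressure (BP) and HD under queue-independent medium access, and a time-shared, small-gain version of HD under translation-invariant interference of finite range. For subcritical uniform traffic, mean delay divided by $N^2$ converges at all but countably many loads.

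Second, on any connected graph with reciprocal unit-capacity links, a packet version of max-weight HD with randomized tie-breaking obeys Thomson's principle. Its rate-weighted backlog equals the Dirichlet energy of the electrical flow, with a relative error proportional to the congestion of that flow and otherwise independent of network size. For uniform traffic, mean delay equals a random-walk hitting time with the same error.

## 1 Introduction

BP routing [2] moves packets from long queues to short ones, which invites a comparison with heat. Banirazi, Jonckheere and Krishnamachari [1] built the HD policy on this comparison. They proposed that queue occupancies should be computable from a heat equation, despite random links, capacity limits and interference.

The obstacle is that these effects do not average out link by link. In a large network, the queue-differential on a typical link is random and comparable to the link capacity. The flow is a nonlinear function of it, and its stationary law is unknown. This paper derives the heat equation without identifying that law.

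*Related works—*The dependence of BP backlog on network size has been studied mainly on fixed routes [3]. For a tandem of exponential servers, Stolyar [4] showed that queues stay stochastically bounded as the tandem grows if the load is below $1/4$, and diverge if it is above. He did not obtain a limiting profile. Huang and Neely [5] locate the backlog near a Lagrange multiplier, for a fixed network with a large penalty parameter. Zhang et al. [6] derive partial differential equations for large networks, but first scale the state of each node, which removes the microscopic randomness. Berenbrink et al. [7] use effective resistance to bound the discrepancy of load balancing without capacity limits.

In [1], the fluid limit of HD is stated to follow an uncapacitated heat equation. The argument uses Lemma 2 there, by which link differences multiplied by link gains are again link differences. That fails when the gains around a cycle are unequal. Nothing below relies on the theorems of [1].

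The closest mathematical results concern other models. Funaki and Spohn [8] treat a reversible interface with Gibbs invariant measures. Cardaliaguet, Dirr and Souganidis [9] dispense with invariant measures but require a strongly monotone flux, which a capacity limit rules out. We borrow the energy formulation of Brezis and Ekeland [10] and the convex representation of monotone maps [11], used in homogenization in [12, 13]. Lemma 2 contains a stationary form of the div–curl argument [14].

*Contributions—*To our knowledge, these are the first hydrodynamic limit for BP-type routing and the first two-sided electrical estimates of its backlog on general graphs.

*(Limit)* For the lattice policies of Sec. 3, the queue profile converges to the energy solution of
$$\partial_tu+\operatorname{div}z=\alpha,\qquad z\in J(-\nabla u).$$
Here $\alpha$ is the traffic density, and $J$ is a maximal monotone map that depends on neither the domain nor the traffic. Links may be one-way and channels may be spatially correlated.

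*(Delay)* For the same policies, the stationary equation gives the limit of mean delay divided by $N^2$, at all but countably many subcritical uniform loads.

*(Thomson)* For the packet policy of Sec. 6, on graphs with reciprocal unit-capacity links, the linear Poisson equation holds with an explicit error. At every load inside the capacity region, the rate-weighted backlog is bounded on both sides by capacitated Dirichlet energies.

The lattice results do not cover integral max-weight scheduling among contending links. Such scheduling is treated only in Sec. 6.

*Organization—*Section 2 fixes the dynamics. Section 3 defines the lattice policies, Sec. 4 constructs $J$, and Sec. 5 gives the limit theorems. Section 6 treats arbitrary graphs, and Sec. 7 concludes.

*Notation—*For vectors, $|\cdot|$ is the $\ell^1$ norm. The Euclidean and $L^2$ norms are written $\|\cdot\|$. Positive constants $C,c_0$ do not depend on $N$ and may change from line to line.

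***Note:*** All proofs are in the Appendix.

## 2 Preliminaries

Each link has a reference orientation, and link flows $f$ are signed. With $B$ the node-edge incidence matrix, $g=B^\top q$ is the vector of queue-differentials and $Bf$ is the vector of net outflows. Packets leave at *gateways*, where $q=0$. At every other node,
$$q(n+1)=q(n)-Bf(n)+a(n).\tag{1}$$

The channel states $S(n)$ are i.i.d. over slots. The nonnegative arrival vectors $a(n)$ are i.i.d. and independent of the channels. Interference is a symmetric *conflict* relation between distinct links, and a *schedule* is a set of links with no conflict.

We twice use the following fact, proved by truncating both variables at $\pm k$ and applying dominated convergence.

(★) *If $X$ and $Y$ have the same law and $X-Y$ is integrable, then $\mathbb E(X-Y)=0$.*

## 3 Heat-Diffusion on a Lattice

### 3.1 Model and Policy

Node $x\in\mathbb Z^d$ is the base of $d$ links, oriented from $x$ to $x+e_i$. We collect their values in vectors $g_x,f_x\in\mathbb R^d$. The conflict relation is translation invariant, and conflicting links have bases within distance $K$.

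The state of link $e$ consists of forward and backward capacities $\mu_e^\pm\in[0,\bar\mu]$ and a gain $\phi_e>0$. The link is *usable* if $\mu_e^++\mu_e^->0$. If usable links never conflict, we take the conflict relation to be empty and $K=0$.

**Assumption 1.** Link states take finitely many values, and the law of $S(n)$ is translation invariant. Every link is usable with positive probability. The gains of the usable links meeting at any node sum to at most one.

This assumption holds throughout Secs. 3–5. Let $F(S)$ be the closed convex hull, in the product topology, of the flows that are supported on a schedule and satisfy $-\mu^-\le f\le\mu^+$. Given a finitely supported $g$, the policy sends
$$f=\arg\max_{f\in F(S)}\ \sum_e\bigl(2g_ef_e-f_e^2/\phi_e\bigr).\tag{2}$$

Three cases are of interest.

1. *HD under queue-independent access.* A medium access protocol makes a random conflict-free matching usable, and $\phi_e\le1$. Then $f_e$ is $\phi_eg_e$ clipped to $[-\mu_e^-,\mu_e^+]$. This is the forwarding rule of [1], with gateway links treated like all others.
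2. *Packet BP.* In case 1, take $\phi=1$, capacities in $\{0,1\}$, and integer queues and arrivals. A link sends one packet in an available direction exactly when its differential in that direction is positive. We call this case *reciprocal* if $\mu^+=\mu^-$.
3. *Time-shared HD.* Usable links contend, traffic is divisible, and $\phi\le1/(2d)$ is constant. Then (2) maximizes the key functional of [1, Th. 1], with the slot shared among schedules.

### 3.2 Key Property

Under contention, (2) is a global optimization. The next lemma localizes it. For a node function $\chi$, put $\chi_x^*=\max_{|y-x|\le K}\chi_y$. Division by $\phi$ is entrywise.

**Lemma 1.** *Let $f$ be given by (2).*

*(i) Each $f_e$ lies between $0$ and $\phi_eg_e$. In particular, no node sends more than it holds.*

*(ii) For all $f'\in F(S)$ and all finitely supported $\chi\ge0$,*
$$\sum_x\chi_x\,(g_x-f_x/\phi_x)\cdot(f_x'-f_x)\le\bar\mu\sum_x(\chi_x^*-\chi_x)|g_x|.\tag{3}$$

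*(iii) If $g$ is deterministic and $S$ has the channel law, then*
$$\mathbb E\sum_xf_x\cdot g_x\ge c_0\sum_x|g_x|-C\Bigl|\sum_xg_x\Bigr|-C\,\#\operatorname{supp}g.\tag{4}$$

**Definition 1.** The *flux capacity region* $\mathcal K\subset\mathbb R^d$ is the closure of the set of $j$ for which some measurable choice $f'(S)\in F(S)$ has $\mathbb Ef_x'=j$ for all $x$. It is compact and convex and contains $0$. Put $h(p)=\max_{j\in\mathcal K}p\cdot j$.

Suppose $(S,g,f)$ satisfies $f\in F(S)$ and (3), with $g$ integrable and independent of $S$. Let $\chi\ge0$ be a bounded function of $g$ that vanishes outside a fixed finite set. Substituting $f'(S)$ in (3) and taking expectations gives, for every $j\in\mathcal K$,
$$\mathbb E\sum_x\chi_xf_x\cdot g_x\ge\mathbb E\sum_x\chi_x(j\cdot g_x-C)-\bar\mu\,\mathbb E\sum_x(\chi_x^*-\chi_x)|g_x|.\tag{5}$$

## 4 The Constitutive Law

The *dissipation* at node $x$ is
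$$m_x=f_x\cdot g_x-\tfrac12(Bf)_x^2.$$
It accounts locally for the decrease of $\frac12\|q\|^2$ due to forwarding. By Lemma 1(i), $m_x\ge-C$.

**Definition 2.** A *stationary state* is a random array $(S(n),g(n),f(n))_{n\in\mathbb Z}$ on the whole lattice, with law invariant under space and time shifts, such that:

- $S$ has the channel law, and $g(0)$ is integrable and independent of $S(0)$;
- each $g(n)$ is a gradient, and $g(n+1)=g(n)-B^\top Bf(n)$;
- in every slot, $f\in F(S)$ and (3) holds.

Its *triple* is $(p,j,m)=(\mathbb Eg_0,\mathbb Ef_0,\mathbb Em_0)$.

Conditioning $f(0)$ on $S(0)$ shows that $j\in\mathcal K$. Bounded flows control differentials only in $L^1$, so part of a macroscopic gradient may concentrate on very few links. To allow for this, define
$$\mathcal C=\text{closure of }\{(p+s,\,j,\,m+r):\ (p,j,m)\text{ is a triple},\ s\in\mathbb R^d,\ r\ge h(s)\}.$$
Mixtures of stationary states are stationary states, so $\mathcal C$ is convex.

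**Lemma 2 (Reciprocity).** *Any $(p,j,m),(p',j',m')\in\mathcal C$ satisfy*
$$m+m'\ge p\cdot j'+p'\cdot j.\tag{6}$$

**Lemma 3 (Local Averages).** *For each $N$, let $(S,g,f)$ be a random array in which $S$ has the channel law. Suppose that in each slot $g(n)$ is independent of $S(n)$, $f\in F(S)$, and (3) holds. Let $\omega_N$ be finitely supported probability weights on the points $(n,x)$, and write $\langle X\rangle=\sum\omega_N(n,x)\,\mathbb EX_x(n)$. Assume:*

*(a) the total variation distance from $\omega_N$ to each of its unit shifts tends to zero;*

*(b) $\langle|g|\rangle$ is bounded, and $\sum(\omega_N^*-\omega_N)\,\mathbb E|g|\to0$;*

*(c) at an $\omega_N$-random point, the discrete curl of $g$ and the residual $g(n+1)-g(n)+B^\top Bf(n)$ tend to zero in probability.*

*Then every limit point of $(\langle g\rangle,\langle f\rangle,\langle m\rangle)$ lies in $\mathcal C$.*

Define
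$$\Psi(p,j)=\inf\{m:(p,j,m)\in\mathcal C\},\qquad J(p)=\{j:\Psi(p,j)=p\cdot j\}.$$
Then $\mathcal C$ is the epigraph of $\Psi$, and $\Psi(p,j)\ge p\cdot j$ by (6). Thus $J$ selects the fluxes for which dissipation equals flux times gradient.

**Theorem 1 (Constitutive Law).** *The map $J$ is maximal monotone, and each $J(p)$ is a nonempty compact convex subset of $\mathcal K$. The flux saturates at capacity:*
$$h(p)-C\le p\cdot j\le h(p)\qquad\text{for }j\in J(p).$$
*For reciprocal packet BP, let $c_i$ be the probability that a link along axis $i$ is usable. Then every $j\in J(p)$ satisfies Fourier's law $j_i=c_ip_i+O(|p|^2)$ as $p\to0$.*

*Remark 1.* Set values do occur. Take one-way packet BP on $\mathbb Z$, with all even links or all odd links usable, each with probability $1/2$. The alternating queues $\dots1,0,1,0\dots$ give a stationary state with triple $(0,\frac14,0)$. The empty network has triple $(0,0,0)$. Hence $J(0)\supset[0,\frac14]$. Such transport without a gradient is the mechanism behind the threshold in [4].

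## 5 Wireless Network Thermodynamics

Let $\Omega\subset\mathbb R^d$ be an open cube or a bounded $C^2$ domain. In network $N$, the nodes of $N\Omega$ hold queues and all other nodes are gateways. For a continuous $\alpha\ge0$ on $\overline\Omega$, the arrivals satisfy
$$\mathbb Ea_x=\alpha(x/N)/N,\qquad \mathbb Ea_x^2\le C/N.$$
Total traffic and total gateway capacity are then both of order $N^{d-1}$, so the load does not vanish. Initial queues are deterministic. The scaled profile is
$$u_N(t,\xi)=N^{-1}q_{\lfloor N\xi\rfloor}(\lfloor N^2t\rfloor).$$

### 5.1 Flux-Limited Heat Equation

Since the flux is bounded, the limit may jump across a saturated cut, including $\partial\Omega$. We therefore use functions of bounded variation [15], extended by zero outside $\Omega$.

Call $(u,z)$ *admissible for $\alpha$* if:

- $u\ge0$, and $t\mapsto u(t)$ is weakly continuous in $L^2(\Omega)$;
- $z$ is bounded, and $\partial_tu+\operatorname{div}z=\alpha$ in distributions on $(0,\infty)\times\Omega$;
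- the spatial gradient $Du$ is a finite measure on each $(0,T)\times\mathbb R^d$.

Write $\nabla u$ for the density of $Du$ and $D^su$ for its singular part. The total dissipation is
$$\mathcal M_T(u,z)=\int_0^T\!\!\int_\Omega\Psi(-\nabla u,z)+\int_{(0,T)\times\overline\Omega}h(-D^su).$$

**Definition 3.** An admissible pair is an *energy solution* if, for all $T>0$,
$$\tfrac12\|u(T)\|^2+\mathcal M_T(u,z)\le\tfrac12\|u(0)\|^2+\int_0^T\!\!\int_\Omega\alpha u.\tag{7}$$
A *steady solution* is a time-independent admissible pair with $\mathcal M_1(u,z)\le\int\alpha u$. For time-independent pairs, we do not require $u\in L^2$.

Any nonnegative weak solution of
$$\partial_tu+\operatorname{div}z=\alpha,\qquad z\in J(-\nabla u)\ \text{ a.e.}\tag{8}$$
in $L^2_{\rm loc}([0,\infty);H_0^1(\Omega))$ satisfies (7) with equality, as one sees by testing against $u$. The next lemma shows that (7) implies (8) and determines $u$.

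**Lemma 4.** *Let $(u,z)$ and $(u',z')$ be admissible for $\alpha$ and $\alpha'$, with finite $\mathcal M_T$. Then*
$$\mathcal M_T(u,z)+\mathcal M_T(u',z')\ge-\Bigl[\int_\Omega uu'\Bigr]_0^T+\int_0^T\!\!\int_\Omega(\alpha u'+\alpha'u+G),\tag{9}$$
*where*
$$G=\Psi(-\nabla u,z)+\Psi(-\nabla u',z')+z\cdot\nabla u'+z'\cdot\nabla u\ge0.$$
*For time-independent pairs, the bracket is omitted.*

**Theorem 2 (Hydrodynamic Limit).** *Under Assumption 1 and policy (2), suppose $u_N(0)\to u_0$ in $L^2$. There is an energy solution $(u,z)$ with $u(0)=u_0$. Its profile $u$ is unique, it satisfies (8), and*
$$\lim_{N\to\infty}\mathbb E\|u_N(t)-u(t)\|^2=0\qquad\text{for every }t\ge0.$$

No stability condition is imposed, so the theorem also describes overloaded networks.

### 5.2 Steady-State Delay

Take uniform traffic $\alpha\equiv\theta$, and let
$$\overline Q_N=\limsup_{\tau\to\infty}\frac1\tau\sum_{n<\tau}\sum_x\mathbb Eq_x(n).$$
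Let $\theta_*$ be the supremum of those $\theta$ for which some $y\in C^1(\mathbb R^d;\mathbb R^d)$ has $y\in\mathcal K$ and $\operatorname{div}y\ge\theta$ on $\overline\Omega$. Loads $\theta\in(0,\theta_*)$ are called *subcritical*.

**Theorem 3 (Asymptotic Delay).** *Under Assumption 1 and policy (2), every subcritical $\theta$ admits a steady solution, and $\overline Q_N=O(N^{d+1})$ as $N\to\infty$. For all but countably many subcritical $\theta$, all steady solutions have the same mass $U(\theta)=\int u$, and*
$$\overline Q_N/N^{d+1}\to U(\theta).$$
*For these $\theta$, the mean delay given by Little's formula is $\bigl(U(\theta)/(\theta\operatorname{vol}\Omega)+o(1)\bigr)N^2$.*

*Remark 2.* For reciprocal packet BP on $(0,1)^d$, the field $y_i=c_i(2\xi_i-1)$ and the divergence theorem give $\theta_*=2\sum_ic_i$. This is the capacity of the gateway cut.

## 6 Thomson's Principle on Arbitrary Graphs

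### 6.1 Packet HD

Consider a finite connected graph with one gateway, whose row is deleted from $B$. In each slot a random set of links is usable, and an activated usable link can carry one packet in either direction. Usable links sharing a non-gateway node conflict, and further conflicts are arbitrary. Arrivals are integers with means $\lambda_i$ and $\mathbb Ea_i(a_i-1)\le2\lambda_i^2$. This includes Bernoulli, Poisson and geometric arrivals.

Each slot also supplies a random schedule $\sigma$ of usable links. It is i.i.d. over slots jointly with the channel, ignores the queues, and has $c_e=\mathbb P(e\in\sigma)>0$. The policy is as follows.

1. *Weighting:* Set $w_e=(|g_e|-1)^+$.
2. *Scheduling:* By a fixed rule, choose a max-weight schedule $\pi^0$ among usable links of positive weight. Add the links of $\sigma$ that conflict with no link of $\pi^0$, obtaining $\pi$.
3. *Forwarding:* On each link of $\pi$ with $g_e\ne0$, send one packet toward the shorter queue.

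The weight is that of [1] for gain $1/2$ and a whole packet. The schedule $\pi$ still has maximum weight, so $\sigma$ only breaks ties.

Let $\Delta$ be the largest size of a schedule whose links all conflict with one common link, and put $\gamma=\Delta+1$. Under 1-hop interference, $\gamma\le3$ on every graph. If usable links never conflict and $\sigma$ consists of all of them, the policy is packet BP and we put $\gamma=0$ instead.

### 6.2 Backlog and Dirichlet Energy

Let $L=B\operatorname{diag}(c)B^\top$ be the Dirichlet Laplacian, and let $v=L^{-1}\lambda$. Define
$$\mathcal E(y)=\sum_e\frac{y_e^2}{c_e},\qquad \mathcal E^*=\min_{By=\lambda}\mathcal E(y)=\lambda\cdot v,\qquad \kappa(b)=\max_e\bigl|(B^\top L^{-1}b)_e\bigr|.$$
Thus $\kappa(b)$ is the congestion $\max_e|y_e|/c_e$ of the electrical flow $y$ with sources $b$.

Let $\mathcal P$ be the set of mean activation vectors of randomized schedules of usable links. Let $\mathcal E_\rho$ be the minimum of $\mathcal E(y)$ subject to $By=\lambda$ and $(|y_e|)_e\in\rho\mathcal P$. Finally, put $\Gamma=\max_e\mathbb P(e\text{ usable})/c_e$. If $\sigma$ is built greedily in random order, $\Gamma$ is at most one plus the largest number of conflicts of a link.

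**Theorem 4 (Thomson Principle).** *In the model of Sec. 6.1, suppose $\mathcal E_\rho<\infty$ for some $\rho<1$. Then a stationary distribution exists, and each has a finite mean $\bar q$. Let $\bar f$ be its mean flow and $W=\lambda\cdot\bar q$. For every vector $b$,*
$$|b\cdot(\bar q-v)|\le(\gamma+1)\,\kappa(b)\,W.\tag{10}$$
*In particular, $|W-\mathcal E^*|\le(\gamma+1)\kappa(\lambda)W$. Moreover,*
$$\frac{\mathcal E_1}{2+\Gamma\gamma}\le\frac{\mathcal E(\bar f)}{2+\Gamma\gamma}\le W\le\frac{\gamma+2}{(1-\rho)^2}\,\mathcal E_\rho.\tag{11}$$

**Corollary 1.** *Assume the conditions of Theorem 4.*

*(i) Suppose all non-gateway nodes have the same positive arrival rate. Let $\mathcal T$ be the mean delay. Let $\overline H$ be the expected time for a random walk with jump rates $c_e$ to reach the gateway from a uniformly chosen source. Then*
$$|\mathcal T-\overline H|\le(\gamma+1)\kappa(\lambda)\,\mathcal T,\qquad \mathcal T\ge\overline H/(2+\Gamma\gamma).$$

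*(ii) For a single source $s$ with rate $\lambda_s$ and effective resistance $R_s$ to the gateway,*
$$|\bar q_s-\lambda_sR_s|\le\frac{(\gamma+1)\lambda_s}{\min_ec_e}\,\bar q_s.$$

*Remark 3.* The usual drift argument bounds $W$ by the hop count $\sum_e|y_e|/(1-\rho)$ of a flow $y$ with load $\rho$. Place a source and the gateway at opposite corners of a grid of side $N$, with the $c_e$ bounded below and a small fixed $\lambda_s$. The hop count is of order $N$. Corollary 1 shows that the source queue has order $N$ in one dimension, $\log N$ in two, and $1$ in three or more.

## 7 Conclusion

For the policies studied here, the heat analogy of [1] holds in a precise sense. On lattices it takes the form of a flux-limited heat equation, valid at every load. On general graphs it takes the form of the linear Poisson equation, with an error controlled by electrical congestion. It remains open whether integral max-weight scheduling among contending links has a hydrodynamic limit, since Lemma 2 uses convexity of the decision set. We also do not know whether the exceptional loads in Theorem 3 occur for reciprocal BP.

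## Appendix: Proofs of Theorems and Lemmas

### Proof of Lemma 1

The set $F(S)$ is convex and is preserved when any coordinates are set to zero. So $f$ is supported on $\operatorname{supp}g$, and optimality gives
$$\sum_e(g_e-f_e/\phi_e)(f_e''-f_e)\le0\qquad\text{for all }f''\in F(S).\tag{12}$$

(i) Take $f''$ equal to $f$ with coordinate $e$ set to zero. This gives $(g_e-f_e/\phi_e)f_e\ge0$, which is the first claim. The second follows from the bound on gains in Assumption 1.

(ii) By scaling, assume $\chi\le1$. For $s\in(0,1)$, use $f'$ on links based in $\{\chi>s\}$, use $f$ on links based in $\{\chi^*\le s\}$, and use zero elsewhere. The two node sets are more than $K$ apart. This pasting therefore sends two flows supported on schedules to another such flow. It is linear and continuous, so it maps $F(S)^2$ into $F(S)$.

Averaging over $s$ shows that $f''=\chi f'+(1-\chi^*)f\in F(S)$. Insert
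$$f''-f=\chi(f'-f)-(\chi^*-\chi)f$$
in (12), and use $(g_e-f_e/\phi_e)f_e\le\bar\mu|g_e|$.

(iii) The conflict graph has bounded degree, so the links split into finitely many schedules, say $k$. Let $f_e'$ equal $\mu_e^+/k$, $-\mu_e^-/k$ or $0$ according as $g_e$ is positive, negative or zero. Then $f'\in F(S)$, and (2) gives
$$\sum_eg_ef_e\ge\sum_eg_ef_e'-C\,\#\operatorname{supp}g.$$
Take expectations. Along each axis, at least one of $\mathbb E\mu^\pm$ is positive, and $\sum_xg_{x,i}^\pm=\frac12\sum_x(|g_{x,i}|\pm g_{x,i})$. This proves (4). ∎

### Proof of Lemma 2 (Reciprocity)

Since $h(s)\ge s\cdot j$ for all $j\in\mathcal K$, it suffices to treat triples of stationary states. Couple the two states so that they share the whole channel array $S$ and are conditionally independent given it. The joint law is shift invariant. Unless indicated, variables are evaluated at the origin in slot $0$.

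*Step 1: monotonicity.* Apply (3) to each state, using the other state's flow as the comparison. Let $\chi$ be the indicator of a large cube. Add the inequalities, take expectations and divide by the volume. The boundary terms vanish as the cube grows, leaving
$$\mathbb E(g-g')\cdot(f-f')\ge\mathbb E\sum_i(f_i-f_i')^2/\phi_i.$$
By Cauchy–Schwarz and Assumption 1,
$$(Bf-Bf')_0^2\le\sum_{e\ni0}(f_e-f_e')^2/\phi_e.$$
The origin meets two links along each axis. Hence $\mathbb E(g-g')\cdot(f-f')\ge\frac12\mathbb E(Bf-Bf')^2$, which rearranges to
$$m+m'\ge X:=\mathbb E\bigl[g\cdot f'+g'\cdot f-(Bf)(Bf')\bigr].$$

*Step 2: removing fluctuations.* Let $A$ average over the centered lattice cube of radius $R$. Write $g=B^\top q$, and set $y=(I-A)q$ and $b=(I-A)Bf$. The variable $y$ is a finite linear combination of differentials. It is therefore well defined, stationary and integrable. Also, $b$ is bounded and $y(1)=y(0)-b$.

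Define $y',b'$ likewise. Applying (★) to $y(1)y'(1)$ and $y(0)y'(0)$ gives
$$\mathbb E[yb'+y'b]=\mathbb E[bb'].$$
Spatial stationarity permits summation by parts, so
$$\mathbb E[yb']=\mathbb E\bigl[((I-A)^2g)\cdot f'\bigr].$$
By the mean ergodic theorem, $Ag$ converges in $L^1$ as $R\to\infty$ to a spatially invariant vector $P$ with mean $p$. Thus $(I-A)^2g\to g-P$ in $L^1$. Moreover $|ABf|\le C/R$, so $\mathbb E[bb']\to\mathbb E[(Bf)(Bf')]$. Together with the symmetric statements for the primed state, this gives
$$X=\mathbb E[P\cdot f']+\mathbb E[P'\cdot f].$$

*Step 3: factorization.* Since $|AB^\top Bf|\le C/R$, the vector $P$ is the same in every slot. So $\mathbb E[P\mid S]$ is invariant under the time shift. The channel is i.i.d. over slots, hence $\mathbb E[P\mid S]=p$. Conditional independence now gives $\mathbb E[P\cdot f']=p\cdot j'$, and likewise $\mathbb E[P'\cdot f]=p'\cdot j$. ∎

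### Proof of Lemma 3 (Local Averages)

View the array from an independent $\omega_N$-random point. By (a) and (b), the resulting laws are tight. Pass to a subsequence along which both the laws and the averages converge.

The limit is shift invariant by (a), and $g$ is integrable by Fatou's lemma. The channel law is preserved. So is the independence of $g(0)$ and $S(0)$, because the conditional law of $S(0)$ is the same for every choice of origin.

The restriction of $F(S)$ to finitely many links is a polytope determined by their states, which take finitely many values. Hence $f\in F(S)$ and (3) are closed conditions. With (c), this shows that the limit is a stationary state. Let its triple be $(p,j,m)$.

Flows are bounded, so $\langle f\rangle$ and $\langle(Bf)^2\rangle$ converge to their stationary values. Write the limit of the averages as $(p+s,j,m+r)$. We must show that $r\ge h(s)$.

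For $a,\ell>0$, define the cutoff
$$\chi_x=\max_y\ \min\{1,(|g_y|/a-1)^+\}\,(1-|x-y|/\ell)^+.$$
It is a continuous local function of $g$. It equals one where $|g_x|\ge2a$, and $\chi^*-\chi\le K/\ell$. Both $(1-\chi)g$ and $(1-\chi)f\cdot g$ are bounded and continuous. Therefore
$$\langle\chi g\rangle\to s+\mathbb E[\chi g],\qquad\langle\chi f\cdot g\rangle\to r+\mathbb E[\chi f\cdot g],$$
where the expectations refer to the limit state.

Apply (5) in each slot, with cutoff $\chi\omega_N$ and any $j'\in\mathcal K$. Since
$$(\chi\omega_N)^*-\chi\omega_N\le(\omega_N^*-\omega_N)+(K/\ell)\,\omega_N,$$
summing over slots and using (b) gives
$$r+\mathbb E[\chi f\cdot g]\ge j'\cdot(s+\mathbb E[\chi g])-C\,\mathbb E\chi-C/\ell.$$
As $a\to\infty$, the three expectations vanish by dominated convergence. Letting $\ell\to\infty$ yields $r\ge j'\cdot s$. ∎

### Proof of Theorem 1 (Constitutive Law)

*Nonempty values.* Fix $p$ and a lattice cube $\Lambda$ of side $N$. Start from $q_x=-p\cdot x$, allowing negative values in this auxiliary system. Keep $q$ frozen outside $\Lambda$. Set $g=B^\top q$ on links touching $\Lambda$ and $g=0$ on all others. Run (1) and (2) in $\Lambda$ without arrivals.

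The function $y=q+p\cdot x$ vanishes initially and outside $\Lambda$. Expanding the square gives
$$\tfrac12\|y(n+1)\|^2-\tfrac12\|y(n)\|^2\le-\sum_xm_x+p\cdot\sum_xf_x.$$
Let $\omega_N$ be uniform on the first $N$ slots and on $\Lambda$ enlarged by one layer. Then $\langle m\rangle\le p\cdot\langle f\rangle$. Telescoping along lattice lines shows that $\sum_xg_x$ is constant in time and $\langle g\rangle\to p$. By (4), $\langle|g|\rangle$ is bounded.

We have $\omega_N^*=\omega_N$ wherever $g\ne0$ in these slots. The curl and the residual vanish away from the boundary of $\Lambda$. So Lemma 3 supplies $(p,j,m)\in\mathcal C$ with $m\le p\cdot j$, and thus $j\in J(p)$.

*Maximal monotonicity.* Inequality (6) with $m=p\cdot j$ and $m'=p'\cdot j'$ reads $(p-p')\cdot(j-j')\ge0$. Because $\mathcal C$ is closed and convex, $J$ has a closed graph and compact convex values in $\mathcal K$.

Suppose $(p,j)$ is monotonically related to the graph but $j\notin J(p)$. Choose $\zeta$ with $\zeta\cdot j>\max\zeta\cdot J(p)$. For $t>0$, any $j_t\in J(p+t\zeta)$ has $\zeta\cdot j_t\ge\zeta\cdot j$. A limit point as $t\downarrow0$ lies in $J(p)$, a contradiction.

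*Saturation.* Apply (5) to a stationary state, with $\chi$ the indicator of a growing cube. This gives $m\ge h(p)-C$. The bound extends to $\mathcal C$ because $h$ is subadditive. The upper bound on $p\cdot j$ follows from $j\in\mathcal K$.

*Fourier's law.* For reciprocal BP we have $K=0$. Thus (3) forces $f_e$ to be $g_e$ clipped to $[-1,1]$ on usable links. These form a matching and are independent of $g$, so a stationary state has
$$m=\sum_ic_i\,\mathbb E(|g_{0,i}|-1)^+\ge\sum_i|c_ip_i-j_i|.$$
Here $h(s)=\sum_ic_i|s_i|$, so the inequality between the outer terms extends to $\mathcal C$. For $j\in J(p)$, it gives $\sum_i|c_ip_i-j_i|\le p\cdot j$. This implies first that $|j|=O(|p|)$, and then the claimed expansion. ∎

### Proof of Lemma 4

Let $\mathsf m$ be the measure $\Psi(-\nabla u,z)\,d\xi\,dt+h(-D^su)$ on $(0,T)\times\overline\Omega$. A subscript $\varepsilon$ denotes spatial mollification at radius $\varepsilon$.

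At distance more than $\varepsilon$ from $\partial\Omega$, and for almost every $t$, we have $(-\nabla u_\varepsilon,z_\varepsilon,\mathsf m_\varepsilon)\in\mathcal C$. Indeed, the absolutely continuous parts average to a point of $\mathcal C$ by convexity. The singular parts add a vector $(s,0,r)$ with $r\ge h(s)$. Hence $z_\varepsilon\in\mathcal K$, and by (6),
$$G_\varepsilon:=\mathsf m_\varepsilon+\mathsf m'_\varepsilon+z_\varepsilon\cdot\nabla u'_\varepsilon+z'_\varepsilon\cdot\nabla u_\varepsilon\ge0.$$

For $\delta>\varepsilon$, let $\chi=\min\{1,(\operatorname{dist}(\cdot,\Omega^c)/\delta-1)^+\}$. On its support, $\partial_tu_\varepsilon=\alpha_\varepsilon-\operatorname{div}z_\varepsilon$, so $u_\varepsilon$ is Lipschitz in time. Differentiate $\int\chi u_\varepsilon u'_\varepsilon$ and integrate by parts:
$$\begin{aligned}
&-\Bigl[\int\chi u_\varepsilon u'_\varepsilon\Bigr]_0^T+\iint\chi(\alpha_\varepsilon u'_\varepsilon+\alpha'_\varepsilon u_\varepsilon+G_\varepsilon)\\
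&\qquad=\iint\chi(\mathsf m_\varepsilon+\mathsf m'_\varepsilon)-\iint\nabla\chi\cdot(z_\varepsilon u'_\varepsilon+z'_\varepsilon u_\varepsilon)\\
&\qquad\le\iint\chi(\mathsf m_\varepsilon+\mathsf m'_\varepsilon)+\iint(u_\varepsilon+u'_\varepsilon)\,h(-\nabla\chi).
\end{aligned}$$
The last step uses $u,u'\ge0$. Let $\varepsilon\to0$, applying Fatou's lemma to $G_\varepsilon\to G$ a.e. Then let $\delta\to0$.

The first term on the right tends to $(\mathsf m+\mathsf m')((0,T)\times\Omega)$. By the trace theorem for BV functions [15, Sec. 3.8], the second tends to $\int_0^T\!\int_{\partial\Omega}(u+u')\,h(\nu)$. Here $\nu$ is the outer normal and $u,u'$ denote inner traces. The time integral passes to the limit because the layer integrals are bounded by a constant times the total variations of $u(t)$ and $u'(t)$.

On $\partial\Omega$, the measure $-Du$ is $u\nu$ times surface measure. So this last integral equals $(\mathsf m+\mathsf m')((0,T)\times\partial\Omega)$, which proves (9). For time-independent pairs, the bracket vanishes before any limit is taken. ∎

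### Proof of Theorem 2 (Hydrodynamic Limit)

*Step 1: uniqueness.* Add (7) for two energy solutions and apply (9). The result is
$$\|u(T)-u'(T)\|\le\|u(0)-u'(0)\|.$$
Taking both pairs equal in (9) gives
$$\mathcal M_T(u,z)\ge\tfrac12\|u(0)\|^2-\tfrac12\|u(T)\|^2+\iint\alpha u+\tfrac12\iint G.\tag{13}$$
With (7), this forces $G=0$, that is, $z\in J(-\nabla u)$ a.e.

*Step 2: compactness.* Expanding the square in (1) and conditioning on $q=q(n)$,
$$\mathbb E\bigl[\tfrac12\|q(n+1)\|^2\mid q\bigr]-\tfrac12\|q\|^2\le-\sum_x\mathbb E[m_x\mid q]+\frac1N\sum_x\alpha(x/N)q_x+CN^{d-1}.\tag{14}$$
Since $\sum_xg_x=0$, inequality (4) gives $\sum_x\mathbb E[m_x\mid q]\ge c_0\sum_x|g_x|-CN^d$. Note that $\|u_N\|^2=N^{-d-2}\|q\|^2$. Summing (14) and applying Gronwall's inequality yields
$$\sup_{t\le T}\mathbb E\|u_N(t)\|^2+N^{-d-2}\sum_{n\le N^2T}\sum_x\mathbb E|g_x(n)|\le C_T.\tag{15}$$

Let $g_N,z_N,m_N$ be $\mathbb Eg,\mathbb Ef,\mathbb Em$ evaluated at slot $\lfloor N^2t\rfloor$ and node $\lfloor N\xi\rfloor$. For $\eta\in C_c^\infty(\Omega)$, summation by parts in (1) gives
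$$\int\eta\,\bigl(\mathbb Eu_N(t)-u_N(0)\bigr)=\int_0^t\!\!\int(\alpha\eta+z_N\cdot\nabla\eta)+o(1).$$
Together with (15), this provides a subsequence along which:

- $z_N\to z$ weakly-$*$ in $L^\infty$;
- $\mathbb Eu_N(t)\to u(t)$ weakly in $L^2$ for every $t$;
- $g_N\to-Du$ and $m_N\to\mathfrak m$ as measures on $(0,\infty)\times\mathbb R^d$, with support over $\overline\Omega$.

The pair $(u,z)$ is admissible, and $u(0)=u_0$.

*Step 3: lower bound on dissipation.* Let $\eta$ be a smooth probability density with compact support in $(0,\infty)\times\Omega$. Take $\omega_N$ proportional to $\eta(n/N^2,x/N)$. Condition (a) of Lemma 3 is clear. Condition (b) follows from (15), since $\omega_N^*-\omega_N=O(N^{-d-3})$. Condition (c) holds because $\mathbb Ea_x=O(1/N)$. Hence
$$\Bigl(-\int\eta\,dDu,\ \int\eta z,\ \int\eta\,d\mathfrak m\Bigr)\in\mathcal C.$$
Let $\eta$ shrink to a point. By Lebesgue differentiation, the density of $\mathfrak m$ is at least $\Psi(-\nabla u,z)$ almost everywhere in $(0,\infty)\times\Omega$.

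Next apply (5) with $\chi=\eta(n/N^2,x/N)$, where the support of $\eta$ may now cross $\partial\Omega$. In the limit,
$$\mathfrak m\ge-j\cdot Du-C\,d\xi\,dt\qquad\text{for every }j\in\mathcal K.$$
Take singular parts, and then the supremum over a countable dense set of $j$. This gives $\mathfrak m^s\ge h(-D^su)$.

The functions $m_N$ are bounded below and have uniformly bounded spatial support. Therefore
$$\liminf_N\int_0^T\!\!\int m_N\ge\mathfrak m((0,T)\times\mathbb R^d)\ge\mathcal M_T(u,z).\tag{16}$$

*Step 4: convergence.* Sum (14) over $n<\lfloor N^2T\rfloor$, divide by $N^{d+2}$ and use (16):
$$\tfrac12\limsup_N\mathbb E\|u_N(T)\|^2+\mathcal M_T(u,z)\le\tfrac12\|u_0\|^2+\iint\alpha u.\tag{17}$$
By Jensen's inequality and weak lower semicontinuity, $\|u(T)\|^2\le\liminf\mathbb E\|u_N(T)\|^2$. So $(u,z)$ is an energy solution.

Comparing (17) with (13) gives $\limsup\mathbb E\|u_N(T)\|^2\le\|u(T)\|^2$. Since $\mathbb Eu_N(T)\to u(T)$ weakly, expanding the square shows that $\mathbb E\|u_N(T)-u(T)\|^2\to0$. By Step 1, the limit does not depend on the subsequence. ∎

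### Proof of Theorem 3 (Asymptotic Delay)

*Stability.* Choose $\rho<1$ and a $C^1$ field $y$ with $y\in\mathcal K$ and $\rho\operatorname{div}y\ge\theta$ on $\overline\Omega$. Take a finite smooth partition of unity near $\overline\Omega$, with its $k$th member supported in a $\delta$-ball around some $\xi_k\in\overline\Omega$. Apply (5) to each member with $j=y(\xi_k)$, and add:
$$\mathbb E\Bigl[\sum_xf_x\cdot g_x\Bigm|q\Bigr]\ge\sum_xy(x/N)\cdot g_x-(C\delta+C_\delta/N)\sum_x|g_x|-CN^d.$$
By summation by parts, the first sum on the right equals $N^{-1}\sum_xq_x(\operatorname{div}y(x/N)+o(1))$. Also $\sum_xq_x\le CN\sum_x|g_x|$.

Use a fraction $\rho$ of $\sum f\cdot g$ to cancel the arrival term in (14), and bound the rest by (4). For small $\delta$ and large $N$, the drift of $\frac12\|q\|^2$ is then at most
$$-c_0\sum_x|g_x|+CN^d.$$
So the long-run average of $\sum_x\mathbb E|g_x|$ is $O(N^d)$, and $\overline Q_N=O(N^{d+1})$. Moreover, $\mathbb E\|q(\tau)\|^2\le\|q(0)\|^2+CN^d\tau$.

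*Limit points.* Choose $\tau_N\ge N+\|q(0)\|^2$ such that:

- the mean total backlog over $[0,\tau_N)$ is within $1$ of $\overline Q_N$;
- $\mathbb E\|q(\tau_N)-q(0)\|\le\tau_N/N^2$.

Average $\mathbb Eq/N$, $\mathbb Ef$ and $\mathbb Em$ over these slots, and rescale space by $N$. The averaged profiles are bounded in BV. Along a subsequence, they converge in $L^1$ to some $u$, and the averaged flows converge weakly-$*$ to some $z$. By (1), $\operatorname{div}z=\theta$ in $\Omega$.

Step 3 of the preceding proof applies with weights proportional to $\eta(x/N)$ and uniform on $[0,\tau_N)$. Averaging (14) then gives $\mathcal M_1(u,z)\le\theta\int u$. Thus every limit point of $\overline Q_N/N^{d+1}$ is the mass of a steady solution.

*Uniqueness of the mass.* For steady solutions at loads $\theta$ and $\theta'$, Lemma 4 gives
$$\theta\int u+\theta'\int u'\ge\theta\int u'+\theta'\int u.$$
So $\theta<\theta'$ implies $\int u\le\int u'$. For each load, consider the open interval between the infimum and supremum of the possible masses. These intervals are disjoint for different loads, so only countably many are nonempty.

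Finally, the total arrival rate is $(\theta\operatorname{vol}\Omega+o(1))N^{d-1}$, which gives the delay formula. ∎

### Proof of Theorem 4 (Thomson Principle)

*Step 1: energy balance.* Let $M(q)$ be the expected weight of $\pi^0$ given $q$. By maximality,
$$x\cdot w\le M(q)\qquad\text{for all }x\in\mathcal P.\tag{18}$$
Put $V(q)=\frac12\sum_iq_i(q_i-1)$. Each forwarded packet lowers $V$ by exactly the weight of its link. With $q^\circ=q-Bf$, the conditional drift of $V$ is therefore
$$-M(q)+\lambda\cdot\mathbb E[q^\circ\mid q]+\tfrac12\sum_i\mathbb Ea_i(a_i-1).\tag{19}$$

Let $y$ attain $\mathcal E_\rho$. Then $\lambda\cdot q=y\cdot g\le\rho M(q)+|y|$. By (18) and connectivity, $M(q)\ge c\cdot w$ grows at least linearly in $|q|$. So (19) is at most $C'-\epsilon|q|$, for constants $C',\epsilon>0$ depending on the network. By the Foster–Lyapunov criterion [16], a stationary distribution exists and every stationary distribution has a finite mean.

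In stationarity, (★) shows that (19) has mean zero. Also $\mathbb Eq^\circ=\bar q-\lambda$ and $B\bar f=\lambda$. Hence
$$\overline M:=\mathbb EM(q)=W-\|\lambda\|^2+\tfrac12\sum_i\mathbb Ea_i(a_i-1)\le W.\tag{20}$$

*Step 2: Ohm's law with an error.* Write $\mathbb Eg_e=s_e+r_e$, where
$$s_e=\mathbb E\operatorname{sgn}g_e,\qquad r_e=\mathbb E[w_e\operatorname{sgn}g_e].$$
By (18) and (20),
$$\sum_ex_e|r_e|\le W\qquad\text{for all }x\in\mathcal P.\tag{21}$$
This applies to $x=c$, to $x=(|\bar f_e|)_e$ and to $x=(|y_e|/\rho)_e$.

Since $\sigma$ is independent of $q$, we have
$$\bar f_e-c_es_e=\mathbb E\bigl[(\mathbf 1_{e\in\pi}-\mathbf 1_{e\in\sigma})\operatorname{sgn}g_e\bigr].$$
Each link of $\pi^0$ has weight at least one and displaces at most $\Delta$ links of $\sigma$. When $\gamma=0$, we have $\pi=\sigma$. In either case,
$$\sum_e|\bar f_e-c_es_e|\le\gamma\overline M\le\gamma W.\tag{22}$$
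Combining (21) and (22) gives $\sum_e|c_e\mathbb Eg_e-\bar f_e|\le(\gamma+1)W$. With $\psi=L^{-1}b$,
$$b\cdot(\bar q-v)=\psi\cdot(L\bar q-\lambda)=\sum_e(B^\top\psi)_e\,(c_e\mathbb Eg_e-\bar f_e).$$
This proves (10).

*Step 3: arbitrary load.* From $W=\bar f\cdot(s+r)$ and (21), we get $\bar f\cdot s\le2W$. Since $|s_e|\le1$ and $|\bar f_e|\le\Gamma c_e$, inequality (22) yields
$$\sum_ec_es_e^2\le(2+\gamma)W,$$
$$\mathcal E(\bar f)=\bar f\cdot s+\sum_e\frac{\bar f_e}{c_e}(\bar f_e-c_es_e)\le(2+\Gamma\gamma)W.$$
The flow $\bar f$ is feasible for $\mathcal E_1$, so the lower bounds in (11) follow. Finally, by Cauchy–Schwarz and (21),
$$W=y\cdot(s+r)\le\sqrt{(2+\gamma)\,\mathcal E_\rho W}+\rho W.$$
Solving for $W$ gives the upper bound. ∎

### Proof of Corollary 1

(i) The vector of hitting times is $L^{-1}\mathbf 1$. With $k$ sources of rate $\lambda_0$, we have $\mathcal E^*=k\lambda_0^2\overline H$. Little's formula gives $W=k\lambda_0^2\mathcal T$. Apply Theorem 4, using $\mathcal E^*\le\mathcal E_1$.

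(ii) Take $b$ in (10) to be the indicator of $s$. Then $v_s=\lambda_sR_s$ and $W=\lambda_s\bar q_s$. A unit electrical flow is acyclic and so carries at most one unit on each link. Hence $\kappa(b)\le1/\min_ec_e$. ∎
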